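# EPI-CONSISTENCY OF CONVEX STOCHASTIC PROGRAMS WITH SHARP FLUCTUATION BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** King and Wets proved that the empirical objectives of a convex stochastic program on a separable reflexive Banach space, built from independent observations, Mosco-epi-converge almost surely. Keeping only their integrability assumption, we show that in a fixed metric for this convergence the objectives make $O(\varepsilon^{-1}\log(1/\varepsilon))$ fluctuations of size $\varepsilon$. The bound holds in the mean, outside an event of arbitrarily small probability. Its constant depends only on that probability, one first moment, and the norm of one feasible point. No metric for Mosco convergence admits a uniform bound of smaller order. If the norm has modulus of convexity of power type $p$, the solutions regularized by $\|x\|^p$ make $O(\varepsilon^{-p})$ fluctuations in norm, in the same sense, and this uniform bound characterizes such norms.

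**Keywords:** epi-convergence, empirical measures, law of large numbers, jump inequalities, $r$-variation, uniform convexity

## 1. Introduction

When the expectation in the stochastic program

$$\text{minimize } Ef(x):=\int f(x,\xi)\,P(d\xi)\ \text{ over } x\in X \tag{1.1}$$

is out of reach, one draws independent observations $\xi_1,\xi_2,\dots$ from $P$ and works with

$$\text{minimize } E^\nu f(x):=\frac1\nu\sum_{i=1}^\nu f(x,\xi_i)\ \text{ over } x\in X. \tag{1.2}$$

King and Wets [1; Theorem 3.4] justified this procedure for convex $f$ and separable reflexive $X$. They assumed that $f$ is integrable and has an integrable subgradient at some point, that $Ef$ is lower semicontinuous, and that any finite number of the sampled functions almost surely share a point of continuity. Their conclusion is *epi-consistency*: with probability one, $E^\nu f$ Mosco-epi-converges to $Ef$.

Attouch and Wets [2], Artstein and Wets [3], and Hess [4] later obtained epigraphical laws from an integrable lower bound, for nonconvex integrands as well. Choirat, Hess and Seri [5] admitted ergodic samples, and Terán [6] extended the underlying law for random sets. These results are qualitative. The quantitative theory gives rates of convergence, at the price of further assumptions such as Lipschitz continuity and higher moments; see [7], [8], [9] and, most recently, Tian and Royset [10]. Under the assumptions of [1] there is no rate at all (Remark 3.5).

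Although one cannot say how late the approximating problem will change by $\varepsilon$, one can say how often. Let $N_\varepsilon$ be the largest number of non-overlapping ranges of sample sizes across which it changes by more than $\varepsilon$. We assume only that $f$ is integrable at one point and is bounded below by $-k(\xi)(1+\|x\|)$ with $k$ integrable. The following bounds then hold in the mean, on explicit events of probability close to one.

- In a metric for Mosco convergence that depends only on $X$, the objectives satisfy $N_\varepsilon=O(\varepsilon^{-1}\log(1/\varepsilon))$, with no dependence on dimension. Hence they almost surely have finite $r$-variation for every $r>1$, which is stronger than convergence. The order is optimal, logarithm included, whatever metric is chosen.
- If the norm has modulus of convexity of power type $p$, the minimizers of $E^\nu f+\|\cdot\|^p$ satisfy $N_\varepsilon=O(\varepsilon^{-p})$ in norm. No other norm gives this bound uniformly.

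Section 2 contains the probabilistic estimates, which do not use convexity. Section 3 constructs the metric, proves the main theorem, and shows that it is sharp. Section 4 treats finite dimensions and linear programs with fixed recourse.

Counting fluctuations is an established way of quantifying limit theorems that have no rate. See Lépingle [11] and Pisier and Xu [12] for martingales, [13] and [14] for ergodic averages, Hochman [15] for upcrossings of subadditive processes, and [16] for variation bounds in the strong law in Banach spaces. We claim no novelty for linear averages. It is also known, from the theory of maximum likelihood [17], that empirical infima form a reversed supermartingale; the resulting monotonicity of their means is familiar in stochastic programming [18]. For bounded infima, this fact and the martingale inequalities give the order $\varepsilon^{-2}$, which cannot be lowered for general martingales. The new step is Lemma 2.2, which uses the independence of disjoint blocks of observations to get below that order. To our knowledge, neither of the two bounds above has appeared for the programs (1.2).

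## 2. Fluctuations of Infima

Let $u=\{u_\nu\}$ be a sequence in a space with a pseudometric $d$. An *$\varepsilon$-fluctuation* is a pair $\nu<\nu'$ with $d(u_\nu,u_{\nu'})>\varepsilon$. We write $N_\varepsilon(u)$ for the supremum of the $l$ for which there are $\varepsilon$-fluctuations $\nu_1<\nu_1'\le\nu_2<\nu_2'\le\dots\le\nu_l<\nu_l'$. The *$r$-variation* is

$$V_r(u)=\sup_{\nu_0<\nu_1<\cdots}\Big(\sum_l d(u_{\nu_l},u_{\nu_{l+1}})^r\Big)^{1/r}.$$

For real sequences,

$$N_\varepsilon(u+u')\le N_{\varepsilon/2}(u)+N_{\varepsilon/2}(u'). \tag{2.1}$$

If $u$ has diameter at most $\rho$, sorting increments by size gives

$$V_r(u)^r\le\sum_{l\ge0}(2^{-l}\rho)^r\,N_{2^{-l-1}\rho}(u). \tag{2.2}$$

Since $N_\varepsilon(u)$ is the increasing limit of $N_\varepsilon(u_1,\dots,u_M)$, it suffices to estimate finite segments. This is done with the usual exit times, taken backwards. Put $\sigma_0=M$. Let $\sigma_{l+1}$ be the largest $\nu<\sigma_l$ with $d(u_\nu,u_{\sigma_l})>\varepsilon/2$, or $1$ if there is none. Then, for every $p>0$,

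$$N_\varepsilon(u_1,\dots,u_M)\le(2/\varepsilon)^p\sum_l d(u_{\sigma_{l+1}},u_{\sigma_l})^p. \tag{2.3}$$

Indeed, given an $\varepsilon$-fluctuation $\nu<\nu'$, take the last $l$ with $\sigma_l\ge\nu'$. One of $u_\nu,u_{\nu'}$ is farther than $\varepsilon/2$ from $u_{\sigma_l}$. So $\nu\le\sigma_{l+1}<\nu'$ and $d(u_{\sigma_{l+1}},u_{\sigma_l})>\varepsilon/2$. Non-overlapping fluctuations give different $l$.

Let $(\Xi,\mathcal A,P)$ be a complete probability space, and let $(Z,\mathcal Z,\mu)$ be the completed product space of sequences $(\xi_1,\xi_2,\dots)$. We write $\mathbb E$ for the integral with respect to $\mu$, and $\mathbb E[\,\cdot\,;G]$ for the integral over $G$. The events invariant under permutations of the first $\nu$ coordinates form a $\sigma$-field $\mathcal S_\nu$. These fields decrease with $\nu$, and conditioning on $\mathcal S_\nu$ amounts to averaging over those permutations. Martingales and stopping times will refer to the filtration $\mathcal S_M\subset\dots\subset\mathcal S_1$. The letter $C$ denotes absolute constants.

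For the rest of this section, $S$ is a complete separable metric space and $h:S\times\Xi\to[0,\infty]$ is jointly measurable. We suppose that, for some $\bar x\in S$ and some number $a$, the function $h(\bar x,\cdot)$ is finite and has integral at most $a$. For a finite set of indices $I$ put

$$Y(I)=\inf_{x\in S}\sum_{i\in I}h(x,\xi_i),\qquad Y_\nu=Y(\{1,\dots,\nu\}),\qquad Y_0=0,\qquad y_\nu=Y_\nu/\nu .$$

These infima are measurable by the projection theorem [19; III.23], and $\mathbb Ey_\nu\le a$. For disjoint $I$ and $I'$, the variables $Y(I)$ and $Y(I')$ are independent, and

$$Y(I\cup I')\ge Y(I)+Y(I'). \tag{2.4}$$

When $S$ is a single point, $y_\nu$ is an ordinary sample mean.

**Lemma 2.1.** *The sequence $y_M,\dots,y_1$ is a supermartingale, and $\mu\{\sup_\nu y_\nu>s\}\le a/s$ for $s>0$. If $a\le1/4$, then*

$$\sum_{j\ge0}\mu\{y_{2^j}>1\}\le4a. \tag{2.5}$$

**Proof.** We have $\sum_{i\le\nu}Y(\{1,\dots,\nu\}\setminus\{i\})\le(\nu-1)Y_\nu$. Division by $\nu(\nu-1)$ gives $\mathbb E[y_{\nu-1}\mid\mathcal S_\nu]\le y_\nu$. The bound on the supremum is the maximal inequality for nonnegative supermartingales.

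The events $G_j=\{Y((2^j,2^{j+1}])>2^j\}$ are independent, and $\mu(G_j)=\mu\{y_{2^j}>1\}$. On $G_j$ we have $y_{2^{j+1}}>1/2$. Therefore

$$1-\exp\Big(-\sum_j\mu(G_j)\Big)\le\mu\Big(\bigcup_jG_j\Big)\le2a .$$

Since $-\log(1-2a)\le4a$ for $a\le1/4$, this proves (2.5). □

**Lemma 2.2.** *Suppose $a\le1/4$, and put $u_\nu=\min(y_\nu,1)$. For every integer $i\ge1$,*

$$\sum_{\nu\ge2}\mathbb E\big(|u_\nu-u_{\nu-1}|-2^{1-i}\big)^+\le(3i+8)\,a .$$

**Proof.** From $Y_\nu\ge Y_{\nu-1}$ we get $u_{\nu-1}-u_\nu\le u_{\nu-1}/\nu$. So downward steps contribute only when $\nu<2^{i-1}$, and their total contribution is at most $\sum_{2\le\nu<2^{i-1}}a/\nu\le ia$.

For the upward steps, fix $j\ge1$, and put $L=2^j$ and $U_\nu=\min(Y_\nu,L)$. The sequence $U_\nu$ is nondecreasing. For $L/2<\nu\le L$,

$$u_\nu-u_{\nu-1}\le\frac{\min(Y_\nu,\nu)-\min(Y_{\nu-1},\nu)}{\nu}\le\frac2L\,(U_\nu-U_{\nu-1}). \tag{2.6}$$

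Let $m_j=\mathbb Eu_{2^j}\in[0,a]$ for $j\ge0$, and $m_j=0$ for $j<0$. We claim that

$$\sum_{L/2<\nu\le L}\mathbb E\big(u_\nu-u_{\nu-1}-2^{1-i}\big)^+\le2\big(m_j-m_{j-i}+\mu\{y_L>1\}\big). \tag{2.7}$$

If $j<i$, then (2.6) bounds the left side by $2\,\mathbb EU_L/L=2m_j$, as required.

If $j\ge i$, divide $(0,L]$ into $2^i$ consecutive intervals $I_l$ of length $\ell=2^{j-i}$. Note that $2^{1-i}=2\ell/L$, and that $s\mapsto(s-\ell)^+$ is superadditive on $[0,\infty)$. By (2.6), the left side of (2.7) is therefore at most $2\,\mathbb ET/L$, where

$$T=\sum_{l=1}^{2^i}\big(U_{l\ell}-U_{(l-1)\ell}-\ell\big)^+=U_L-\sum_{l=1}^{2^i}\min\big(U_{l\ell}-U_{(l-1)\ell},\,\ell\big).$$

We have

$$T\le U_L-\sum_{l=1}^{2^i}\min\big(Y(I_l),\ell\big)+L\,\mathbf 1_{\{y_L>1\}} .$$

When $y_L\le1$ this follows from (2.4), because $U_\nu=Y_\nu$ for $\nu\le L$. When $y_L>1$ it holds because $T\le U_L$ and the sum is at most $L$. Since $\mathbb E\min(Y(I_l),\ell)=\ell\,m_{j-i}$, taking expectations proves (2.7).

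Now sum (2.7) over $j\ge1$. The partial sums of $m_j-m_{j-i}$ telescope and are at most $ia$. Together with (2.5), this bounds the contribution of the upward steps by $(2i+8)a$. □

**Proposition 2.3.** *If $\tau\ge4a$ and $0<\varepsilon\le\tau$, then*

$$\mathbb E\,N_\varepsilon\big(\{\min(y_\nu,\tau)\}\big)\le C\,\frac a\varepsilon\,\log\frac{2\tau}\varepsilon .$$

**Proof.** Dividing $h$ by $\tau$, we may take $\tau=1$. By Jensen's inequality, $u_M,\dots,u_1$ is a supermartingale. As in the interpolation arguments of [12], we separate its small and large steps. Write $\Delta_\nu=u_{\nu-1}-u_\nu=\Delta_\nu'+\Delta_\nu''$, where $\Delta'_\nu=\Delta_\nu\mathbf 1_{\{|\Delta_\nu|\le\varepsilon\}}$. Then

$$\Delta_\nu=\big(\Delta'_\nu-\mathbb E[\Delta'_\nu\mid\mathcal S_\nu]\big)+\big(\Delta''_\nu-\mathbb E[\Delta''_\nu\mid\mathcal S_\nu]+\mathbb E[\Delta_\nu\mid\mathcal S_\nu]\big).$$

The first terms are the differences of a martingale. By (2.3) with $p=2$ and the orthogonality of stopped increments, its expected number of $\varepsilon/2$-fluctuations is at most $16\varepsilon^{-2}\sum\mathbb E(\Delta_\nu')^2$.

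Because $\mathbb E[\Delta_\nu\mid\mathcal S_\nu]\le0$, the absolute values of the second terms have expected sum at most $2\sum\mathbb E|\Delta''_\nu|+a$. With $\psi(s)=\min(s^2,|s|)$, inequality (2.1) now gives

$$\mathbb EN_\varepsilon(u_1,\dots,u_M)\le16\sum_{\nu\ge2}\mathbb E\,\psi(\Delta_\nu/\varepsilon)+2a/\varepsilon. \tag{2.8}$$

Choose $i_0\ge3$ with $2^{2-i_0}<\varepsilon\le2^{3-i_0}$. For $s\ge0$,

$$\psi(s/\varepsilon)\le\frac4\varepsilon\sum_{i\ge i_0}2^{i_0-i}\,(s-2^{1-i})^+ .$$

Indeed, if $s>2^{2-i_0}$, the term $i=i_0$ already exceeds $s/\varepsilon$. If $2^{2-i}<s\le2^{3-i}$ with $i>i_0$, use $s\le2(s-2^{1-i})$ and $s/\varepsilon\le2^{1+i_0-i}$.

By Lemma 2.2, the sum in (2.8) is at most $(4a/\varepsilon)(6i_0+22)$. Since $i_0\le3+\log_2(1/\varepsilon)$, the result follows on letting $M\to\infty$. □

The next result passes from optimal values to minimizers.

**Proposition 2.4.** *Let $\beta,p>0$. Suppose that each $E^\nu h$ has an $\mathcal S_\nu$-measurable minimizer $x^\nu$ such that*

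$$E^\nu h(x)\ge y_\nu+\beta\,d(x,x^\nu)^p\quad\text{for all }x\in S. \tag{2.9}$$

*Then $\mathbb EN_\varepsilon(\{x^\nu\})\le(a/\beta)(2/\varepsilon)^p$ for all $\varepsilon>0$.*

**Proof.** The exit times $\sigma_l$ of $x^1,\dots,x^M$ are stopping times. Fix $n\le M$. Permutations of the first $\nu\le n$ observations leave $x^n$ unchanged, so $E^\nu h(x^n)$, $\nu=n,\dots,1$, is a martingale starting at $y_n$. Apply optional stopping to it on the event $\{\sigma_l=n\}\in\mathcal S_n$, and sum over $n$. This gives

$$\mathbb E\big[E^{\sigma_{l+1}}h(x^{\sigma_l})\big]=\mathbb Ey_{\sigma_l}.$$

By (2.9), it follows that $\beta\,\mathbb E\,d(x^{\sigma_l},x^{\sigma_{l+1}})^p\le\mathbb Ey_{\sigma_l}-\mathbb Ey_{\sigma_{l+1}}$. The right sides add up to at most $a$, and (2.3) completes the proof. □

## 3. Epi-Consistency with Fluctuation Bounds

From now on $X$ is a separable reflexive Banach space, $B_R$ is its closed ball of radius $R$ about the origin, and $\Gamma(X)$ is the set of proper lower semicontinuous (l.sc.) convex functions on $X$. A sequence $g^\nu$ *Mosco-epi-converges* to $g$ if

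$$\liminf_l g^{\nu_l}(x_l)\ge g(x)\quad\text{whenever }\nu_l\uparrow\infty\text{ and }x_l\to x\text{ weakly}, \tag{3.1}$$

$$\text{each }x\text{ is the strong limit of points }x^\nu\text{ with }\limsup_\nu g^\nu(x^\nu)\le g(x). \tag{3.2}$$

These conditions imply that weak limits of subsequences of minimizers of the $g^\nu$ minimize $g$.

We measure this convergence through the optimal values of perturbed problems. For $w=(z,z^*,\kappa)\in X\times X^*\times(0,\infty)$ put

$$\varphi_w(x)=\kappa\|x-z\|^2-\langle z^*,x\rangle,\qquad e_w(g)=\inf(g+\varphi_w),\qquad|w|=\max\{\|z\|,\|z^*\|_*,\kappa,1/\kappa\}.$$

Note that $|w|\ge1$ and that $e_w$ is finite on $\Gamma(X)$. Fix countable dense subsets of $X$ and $X^*$ that contain the origins. Let $w_1=(0,0,1),w_2,\dots$ list the triples with $z,z^*$ in these sets and $\kappa$ rational. Define

$$D(g,g')=\sup_j\ c_j\min\{1,|e_{w_j}(g)-e_{w_j}(g')|\},\qquad c_j=2^{-j}|w_j|^{-3}.$$

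The following is a variant of Attouch's description of Mosco convergence by Moreau–Yosida approximates [20]. We give a proof that needs no renorming.

**Proposition 3.1.** *$D$ is a metric on $\Gamma(X)$. For $g^\nu,g\in\Gamma(X)$, one has $D(g^\nu,g)\to0$ if and only if $g^\nu$ Mosco-epi-converges to $g$.*

**Proof.** Convergence in $D$ means that $e_{w_j}(g^\nu)\to e_{w_j}(g)$ for every $j$.

Assume (3.1) and (3.2). The latter gives $\limsup e_w(g^\nu)\le e_w(g)$. Take $x_0\in\operatorname{dom}g$. By (3.1) and weak compactness, the $g^\nu$ are eventually bounded below, uniformly, on $x_0+B_2$. Apply convexity along rays from the points that (3.2) provides for $x_0$. This yields a constant $b$ with $g^\nu\ge-b(1+\|\cdot\|)$ for large $\nu$. Hence approximate minimizers of $g^\nu+\varphi_w$ remain bounded. Since $\varphi_w$ is weakly l.sc., (3.1) gives $\liminf e_w(g^\nu)\ge e_w(g)$.

Conversely, assume $D(g^\nu,g)\to0$. Let $x_l\to x$ weakly, with $\|x_l\|\le\rho$, and let $\langle y^*,\cdot\rangle-\alpha$ be an affine minorant of $g$. For rational $\kappa>0$, choose a listed triple $w=(0,z^*,\kappa)$ with $\|z^*-y^*\|_*\le\kappa$. Then $e_w(g)\ge-\alpha-\kappa/4$. From $g^{\nu_l}(x_l)\ge e_w(g^{\nu_l})-\varphi_w(x_l)$ we obtain

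$$\liminf_l g^{\nu_l}(x_l)\ge\langle y^*,x\rangle-\alpha-\kappa(1/4+\rho+\rho^2).$$

Letting $\kappa\to0$ and taking the supremum over affine minorants proves (3.1).

For (3.2), let $x\in\operatorname{dom}g$ and $0<\eta\le1$. Given a rational $\kappa>2$, choose a listed $w=(z,0,\kappa)$ with $\|x-z\|\le\eta/\kappa$. Then $e_w(g)\le g(x)+\eta$, so for large $\nu$ there are points $x^\nu$ with

$$g^\nu(x^\nu)+\kappa\|x^\nu-z\|^2\le g(x)+2\eta .$$

Convergence of $e_{w_1}(g^\nu)$ provides a constant $b$ with $g^\nu\ge-b-\|\cdot\|^2$ for all $\nu$. Therefore

$$(\kappa-2)\|x^\nu-z\|^2\le g(x)+2+b+2(\|x\|+1)^2 .$$

If $\kappa$ was chosen large enough, then $\|x^\nu-x\|\le2\eta$ and $g^\nu(x^\nu)\le g(x)+2\eta$ for large $\nu$. A diagonal choice with $\eta\to0$ gives (3.2).

Finally, $D$ is a pseudometric, and it separates points because Mosco limits are unique. □

We call $f:X\times\Xi\to\overline{\mathbb R}$ a *random l.sc. convex function* if it is jointly measurable and each $f(\cdot,\xi)$ is l.sc. and convex. As $\mathcal A$ is complete, this agrees with the definition by epigraphs used in [1]; see [19].

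**Definition 3.2.** A random l.sc. convex function $f$ is *admissible*, with data $(\bar x,k)$, if $\bar x\in X$, the function $k:\Xi\to[0,\infty)$ is integrable, and for almost all $\xi$

$$f(\bar x,\xi)\le k(\xi),\qquad f(x,\xi)\ge-k(\xi)(1+\|x\|)\quad\text{for all }x\in X. \tag{3.3}$$

Condition (3.12) of [1] requires that $f(\bar x,\cdot)$ be integrable and that some selection $\bar u(\xi)\in\partial f(\bar x,\xi)$ be integrable. It implies (3.3) with $k=|f(\bar x,\cdot)|+(1+\|\bar x\|)\|\bar u\|_*$. The other two conditions of [1; Theorem 3.4] will not be assumed.

We discard the null set where (3.3) fails. Then $E^\nu f\in\Gamma(X)$, and $Ef\in\Gamma(X)$ by Fatou's lemma. Put

$$K=\max\{1,\|\bar x\|,Ek\},\qquad Z_t=\{\sup_\nu E^\nu k\le t\}\quad(t\ge K).$$

By Lemma 2.1, $\mu(Z_t)\ge1-K/t$.

**Lemma 3.3.** *Let $f$ be admissible, $t\ge K$, and $R\ge\max\{1,\|\bar x\|\}$. Let $\varphi:X\to\mathbb R$ be continuous and convex, and let*

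$$A\ge t(2+R)+\varphi(\bar x)-\inf_{B_R}\varphi .$$

*Then $v_\nu=\inf_{B_R}(E^\nu f+\varphi)$ converges almost surely to $\inf_{B_R}(Ef+\varphi)$, and*

$$\mathbb E\big[N_\varepsilon(\{v_\nu\});Z_t\big]\le C\,\frac A\varepsilon\log\frac{2A}\varepsilon,\qquad0<\varepsilon\le1. \tag{3.4}$$

*Suppose in addition that*

$$\varphi(x)-\varphi(\bar x)>3t\|x\|\quad\text{whenever }\|x\|>R. \tag{3.5}$$

*Then restriction to $B_R$ changes neither the infimum nor the minimizers of $Ef+\varphi$ or, on $Z_t$, of any $E^\nu f+\varphi$.*

**Proof.** On $S=B_R$ define

$$h(x,\xi)=f(x,\xi)+(1+R)k(\xi)+\varphi(x)-\inf_{B_R}\varphi\ \ge0. \tag{3.6}$$

Section 2 applies with $a=A$, and $v_\nu=y_\nu-(1+R)E^\nu k+\inf_{B_R}\varphi$. On $Z_t$, both $y_\nu$ and $(1+R)E^\nu k$ are at most $A$ for all $\nu$. Apply Proposition 2.3 with $\tau=4A$ to each of these sequences, taking a one-point space for the second. Then (2.1) gives (3.4).

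Convergence follows from Wald's covering argument [21]. The ball $B_R$ is weakly compact and weakly metrizable, and $h(\cdot,\xi)$ is weakly l.sc. Let $\alpha<\inf Eh$. By monotone convergence, each point of $B_R$ has a relatively weakly open neighborhood $O$ with $\int\inf_Oh(\cdot,\xi)\,P(d\xi)>\alpha$. Finitely many of these cover $B_R$, so the scalar strong law gives $\liminf y_\nu\ge\alpha$ almost surely. The same law, applied at the points of a minimizing sequence for $Eh$, gives $\limsup y_\nu\le\inf Eh$. Since $E^\nu k\to Ek$, the limit of $v_\nu$ is as stated.

Under (3.5), for $\|x\|>R$ we have on $Z_t$

$$E^\nu f(x)+\varphi(x)>-2t\|x\|+3t\|x\|+\varphi(\bar x)\ge E^\nu f(\bar x)+\varphi(\bar x).$$

The same inequalities hold for $Ef$. □

The main theorem follows. Part (a) is the conclusion of King and Wets; under a lower bound such as (3.3) it belongs to the known theory [2], [4]. The new assertions are (b) and (c).

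**Theorem 3.4.** *Let $X$ be a separable reflexive Banach space, let $f$ be an admissible random l.sc. convex function, and let the $\xi_i$ be independent with distribution $P$. Let $t\ge K$, so that $\mu(Z_t)\ge1-K/t$.*

*(a) With probability one, $E^\nu f$ Mosco-epi-converges to $Ef$, and weak limits of subsequences of minimizers of (1.2) solve (1.1).*

*(b) In the metric $D$, with an absolute constant $C$,*

$$\mathbb E\big[N_\varepsilon(\{E^\nu f\});Z_t\big]\le C\,\frac{t^2}\varepsilon\log\frac{2t}\varepsilon,\qquad0<\varepsilon\le1. \tag{3.7}$$

*With probability one, $V_r(\{E^\nu f\})<\infty$ for every $r>1$.*

*(c) Suppose that, for some $p\ge2$ and $\gamma>0$,*

$$\Big\|\frac{x+y}2\Big\|^p+\gamma\|x-y\|^p\le\frac{\|x\|^p+\|y\|^p}2\quad\text{for all }x,y\in X. \tag{3.8}$$

*Then the minimizers $x^\nu$ of $E^\nu f+\|\cdot\|^p$ satisfy, in norm,*

$$\mathbb E\big[N_\varepsilon(\{x^\nu\});Z_t\big]\le\frac4\gamma\Big(\frac{2t}\varepsilon\Big)^p,\qquad\varepsilon>0. \tag{3.9}$$

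*With probability one, they have finite $r$-variation for every $r>p$ and converge strongly to the minimizer of $Ef+\|\cdot\|^p$.*

**Proof.** Fix any triple $w$, and write $b=|w|$ and $R=20b^2t$. Then $\varphi_w(\bar x)\le5b^3t^2$ and $\inf_{B_R}\varphi_w\ge-20b^3t^2$. If $s=\|x\|>R$, then

$$\varphi_w(x)-\varphi_w(\bar x)\ge\frac{s^2}{4b}-bs-5b^3t^2\ge5bts-bs-\frac{bts}4>3ts .$$

Thus (3.5) holds, and Lemma 3.3 applies with $A=47b^3t^2$. It shows that $e_w(E^\nu f)\to e_w(Ef)$ almost surely on $Z_t$, and that

$$\mathbb E\big[N_\eta(\{e_w(E^\nu f)\});Z_t\big]\le C\,\frac{|w|^3t^2}\eta\log\frac{2|w|^3t^2}\eta,\qquad0<\eta\le1. \tag{3.10}$$

The union of the $Z_t$ over integers $t\ge K$ has probability one. Hence (a) follows from Proposition 3.1.

An $\varepsilon$-fluctuation in $D$ is an $(\varepsilon/c_j)$-fluctuation of $e_{w_j}$ for some $j$ with $c_j>\varepsilon$. Therefore

$$N_\varepsilon(\{E^\nu f\})\le\sum_{j:\,c_j>\varepsilon}N_{\varepsilon/c_j}\big(\{e_{w_j}(E^\nu f)\}\big).$$

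By (3.10), the integral of the $j$-th term over $Z_t$ is at most $C\,2^{-j}t^2\varepsilon^{-1}\log(2t/\varepsilon)$. Summing proves (3.7). Since $D\le1$, inequality (2.2) shows that $V_r^r$ is integrable over each $Z_t$ when $r>1$. As $V_r$ decreases with $r$, rational $r$ suffice, and (b) is proved.

For (c), take $\varphi=\|\cdot\|^p$ and $R=4t$. If $s>4t$, then $s^p-t^p\ge s^2-t^2>3ts$, so (3.5) holds. The integrand (3.6) satisfies the assumptions of Section 2 with $a=7t^p$.

By weak compactness, $E^\nu h$ has a minimizer $\tilde x^\nu$ on $B_R$. Comparing its value with the value at the midpoint of $\tilde x^\nu$ and $x$, and using (3.8), gives (2.9) with $\beta=2\gamma$. In particular the minimizer is unique. It is therefore symmetric in $\xi_1,\dots,\xi_\nu$, and it is measurable by the projection theorem. On $Z_t$ it equals $x^\nu$. Proposition 2.4 now gives (3.9).

Inequality (2.2), with $\rho=8t$, gives finite $r$-variation for $r>p$. Thus $x^\nu$ converges strongly. By (a), (3.1) and (3.2), its limit minimizes $Ef+\|\cdot\|^p$. □

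**Remark 3.5.** The theorem cannot be supplemented by a rate. Let $\eta_\nu\downarrow0$ in $(0,1)$, and let $J$ be a positive integer variable with $P\{J\ge l\}=l^{-3}$. On $X=\mathbb R$, let $f(\cdot,J)$ be the indicator function of $[1-\eta_J,\infty)$, equal to $0$ on this set and $+\infty$ elsewhere. All assumptions of [1] hold. By the Borel–Cantelli lemma, $\max_{i\le\nu}J_i\le\nu$ for all large $\nu$, almost surely. Evaluating $e_{w_1}$ then gives $D(E^\nu f,Ef)\ge\eta_\nu/2$.

Nor can $r=1$ be allowed in (b). If $f(x,\xi)=\xi$ is a random sign, then $D(E^\nu f,E^{\nu-1}f)$ is almost surely asymptotic to $1/(2\nu)$.

We next show that the order in (3.7) is optimal and does not come from our choice of metric.

**Proposition 3.6.** *Let $d$ be any metric on $\Gamma(X)$ that induces Mosco convergence. There is $c>0$ such that, for every sufficiently small $\varepsilon$, some admissible integrand with $K=17$ satisfies, in the metric $d$,*

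$$\mathbb E\big[N_\varepsilon(\{E^\nu f\});Z_{32}\big]\ge c\,\varepsilon^{-1}\log(1/\varepsilon).$$

*The integrand and its distribution depend on $\varepsilon$, and satisfy all assumptions of* [1; Theorem 3.4].

**Proof.** Identify real numbers with constant functions. Then $d$ is continuous on $\mathbb R^2$. Put $\chi(\theta)=d(0,\theta)$. There is $s_0>0$ such that

$$\int_0^1d(\theta,\theta+s)\,d\theta\ge\int_1^{1+s}\chi-\int_0^s\chi\ge\frac{s\,\chi(1)}2,\qquad0<s\le s_0. \tag{3.11}$$

Choose an integer $L\ge2$ so large that points of $[-16,17]$ differing by at most $256/L$ are within $d$-distance $\varepsilon$. Let $\xi=L$ with probability $1/L$, and $\xi=0$ otherwise. For $\theta\in[-16,1]$ take $f_\theta(x,\xi)=\theta+\xi$, with $\bar x=0$ and $k=16+\xi$. Then $E^\nu f_\theta=\theta+\bar\xi_\nu$, where $\bar\xi_\nu$ is the sample mean, and $Z_{32}=\{\sup_\nu\bar\xi_\nu\le16\}$.

Let $T_i$ be the time of the $i$-th nonzero observation, and put

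$$G_i=Z_{32}\cap\{T_i\le16iL\}\cap\{T_{i+1}>T_i+L\}.$$

The first two events each fail with probability at most $1/16$, by Lemma 2.1 and Markov's inequality. The third has probability $(1-1/L)^L\ge1/4$. So $\mu(G_i)\ge1/8$.

On $G_i$, the number $\tau=T_i/L$ lies in $[i/16,16i]$. As $\nu$ runs from $T_i$ to $T_i+L$, the mean $\bar\xi_\nu$ falls from $i/\tau$ to $\alpha=i/(\tau+1)\in[0,16]$, in steps of at most $256/L$. The total fall is

$$s=\frac i{\tau(\tau+1)}\in\Big[\frac1{272\,i},\frac{256}i\Big].$$

Each step has $d$-length at most $\varepsilon$ after translation by $\theta$. Cutting this range at successive first exits from balls of radius $\varepsilon$ therefore produces at least $d(\theta+\alpha,\theta+\alpha+s)/(2\varepsilon)-1$ non-overlapping $\varepsilon$-fluctuations.

Average over $\theta\in[-16,1]$, noting that $\theta+\alpha$ covers $[0,1]$. Put $c_0=\chi(1)/(34\cdot272)$. By (3.11), the averaged count is at least

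$$\frac{c_0}{2\varepsilon i}-1\ge\frac{c_0}{4\varepsilon i}\qquad\text{for }\ \frac{256}{s_0}\le i\le\frac{c_0}{4\varepsilon}.$$

The ranges belonging to different $i$ for which $G_i$ occurs are disjoint. Hence the average over $\theta$ of $\mathbb E[N_\varepsilon;Z_{32}]$ is at least $(c_0/32\varepsilon)\sum1/i$, summed over these $i$. Some $\theta$ attains at least the average. □

Recall the modulus of convexity

$$\delta_X(\varepsilon)=\inf\{1-\|x+y\|/2:\ \|x\|=\|y\|=1,\ \|x-y\|\ge\varepsilon\}.$$

For $p\ge2$, inequality (3.8) holds with some $\gamma>0$ if and only if $\delta_X(\varepsilon)\ge c\,\varepsilon^p$ on $(0,2]$ for some $c>0$; see [22]. It holds in Hilbert space with $p=2$, and in $L^s$, $1<s<\infty$, with $p=\max\{2,s\}$. The following converse to (c) parallels Pisier's theorem for martingales [23], but concerns the given norm.

**Proposition 3.7.** *Let $p\ge2$. Consider the problems in which $\Xi$ is finite and the $f(\cdot,\xi)$ are indicator functions of closed half-spaces with a common point in $B_2$. Suppose that one constant $b$ satisfies $\mathbb EN_\varepsilon(\{x^\nu\})\le b\,\varepsilon^{-p}$ for all these problems, all measurable choices of minimizers $x^\nu$ of $E^\nu f+\|\cdot\|^p$, and all $\varepsilon>0$. Then (3.8) holds for some $\gamma>0$.*

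For these problems one may take $k=0$ and $t=2$, so the hypothesis is a special case of (3.9).

**Proof.** Let $x,y$ be unit vectors with $\|x-y\|\ge\varepsilon$ and $\|x+y\|/2\ge1-\delta$, where $0<\delta\le\varepsilon/48$. It suffices to prove that $\delta\ge(\varepsilon/8)^p/(24b)$.

A norming functional for $x+y$ shows that the norm lies in $[1-2\delta,1]$ on the segment $[x,y]$. Put $u_0=(2x+y)/3$ and $u_1=(x+2y)/3$. Let $a_i=u_i/\|u_i\|$, and let $a_i^*$ be a unit functional with $\langle a_i^*,a_i\rangle=1$. Since $u_1=2u_0-x$ and $u_0=2u_1-y$,

$$\langle a_i^*,a_{1-i}\rangle\ge1-4\delta .$$

Also $\|a_0-a_1\|\ge\varepsilon/3-4\delta\ge\varepsilon/4$.

Put $\lambda=(1-4\delta)^{-1}\le1+5\delta$, and let $L$ be the largest integer with $\lambda^L\le2$. Then $L\ge1/(12\delta)$. Reading the subscripts of $a$ and $a^*$ modulo $2$, define

$$z_l=\lambda^la_l,\qquad H_l=\{z:\langle a_l^*,z\rangle\ge\lambda^l\},\qquad0\le l\le L.$$

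The point $z_l$ has least norm in $H_l$, and it belongs to $H_j$ for all $j\le l$. In particular, $z_L\in B_2$ is common to all the half-spaces. Moreover $\|z_{l+1}-z_l\|\ge\varepsilon/4-5\delta>\varepsilon/8$.

Let $f(\cdot,l)$ be the indicator function of $H_l$, and give $\Xi=\{0,\dots,L\}$ the distribution with $P\{\xi\ge l\}=(2L)^{-l}$. We may choose $x^\nu=z_l$ with $l=\max_{i\le\nu}\xi_i$. For $l<L$, the first observation that is at least $l$ differs from $l$ with probability $1/(2L)$. So with probability at least $1/2$ the sequence $x^\nu$ visits every $z_l$ in turn. Hence

$$b\,(8/\varepsilon)^p\ge\mathbb EN_{\varepsilon/8}(\{x^\nu\})\ge L/2\ge1/(24\delta).\qquad\square$$

**Remark 3.8.** A single problem excludes every $r<p$ in (c). In $X=\ell^p$, $p\ge2$, put $\alpha_i=i^{-1/p}/\log(i+1)$. Let $f(\cdot,i)$ be the indicator function of $\{x:x_i\ge\alpha_i\}$, and let $P$ charge every positive integer. All assumptions of [1] hold. When $i$ is first observed, $x^\nu$ moves by $\alpha_i$. So almost surely $V_r^r\ge\sum\alpha_i^r=\infty$ for all $r<p$. We do not know whether $V_p(\{x^\nu\})$ is always finite under (3.8).

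## 4. Application to Recourse Problems in Finite Dimensions

Let $X=\mathbb R^n$ with the Euclidean norm, and write $eg(z)=e_{(z,0,1/2)}(g)$ for the Moreau envelope of $g$. Epi-convergence on $\Gamma(\mathbb R^n)$ is also described by the pseudometrics of Attouch and Wets [24],

$$d_\rho(g,g')=\max_{\|z\|\le\rho}|eg(z)-eg'(z)|,\qquad\rho>0 .$$

These control all the perturbations in a ball at once. The bound we obtain for them depends on the dimension, and we do not claim that its exponent is optimal.

**Proposition 4.1.** *Let $f$ be admissible on $\mathbb R^n$, and let $t\ge K$. In the pseudometric $d_\rho$,*

$$\mathbb E\big[N_\varepsilon(\{E^\nu f\});Z_t\big]\le C_{n,\rho}\;t^2\,\varepsilon^{-1-n/2}\log(2t/\varepsilon),\qquad0<\varepsilon\le1,$$

*where $C_{n,\rho}$ depends only on $n$ and $\rho$.*

**Proof.** The gradient of a Moreau envelope is $1$-Lipschitz, so $\Phi=eg-eg'$ has a $2$-Lipschitz gradient. Suppose $|\Phi(z_0)|>\varepsilon$ with $z_0\in B_\rho$, say $\Phi(z_0)>\varepsilon$. Then $\Phi>\varepsilon/2$ on the set

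$$\{z:\ \|z-z_0\|^2\le\varepsilon/2,\ \langle\nabla\Phi(z_0),z-z_0\rangle\ge0\}\subset B_{\rho+1}.$$

This set has volume at least $\omega_n\varepsilon^{n/2}$, with $\omega_n>0$ depending only on $n$. Consequently

$$\omega_n\,\varepsilon^{n/2}\,N_\varepsilon(\{E^\nu f\})\le\int_{B_{\rho+1}}N_{\varepsilon/2}\big(\{eE^\nu f(z)\}\big)\,dz .$$

The envelopes are continuous in $z$, so the integrand is jointly measurable. Integrate over $Z_t$ and apply (3.10) with $|w|\le\rho+2$. □

Now consider the two-stage linear program

$$\text{minimize } c'x+\int Q(x,\xi)\,P(d\xi)\ \text{ over }x\in K_1, \tag{4.1}$$

$$Q(x,\xi)=\inf\{q'y:\ Wy=Tx-b,\ y\ge0\}. \tag{4.2}$$

Here $K_1\subset\mathbb R^n$ is a polyhedron, the matrix $W$ is fixed, and $\xi=(q,T,b)$. Put $f(x,\xi)=c'x+Q(x,\xi)$ for $x\in K_1$, and $f(x,\xi)=+\infty$ otherwise. We retain the *weak covariance condition* of [1], that all products $q_ib_j$ and $q_iT_{jl}$ are integrable. Relatively complete recourse, which is assumed in [1; Theorem 4.1], is not required.

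**Theorem 4.2.** *Suppose that (4.1) has fixed recourse, that the weak covariance condition holds, and that $Q(\bar x,\cdot)$ is integrable for some $\bar x\in K_1$. Then $f$ is admissible, so Theorem 3.4, with $p=2$ and $\gamma=1/4$, and Proposition 4.1 apply to the sampled problems.*

*If moreover $K_1\subset B_R$ with $R\ge1$, their optimal values $v_\nu$ converge almost surely to the value of (4.1), and*

$$\mathbb E\big[N_\varepsilon(\{v_\nu\});Z_t\big]\le C\,\frac{tR}\varepsilon\log\frac{2tR}\varepsilon,\qquad t\ge K,\quad0<\varepsilon\le1 .$$

*In that case $\{v_\nu\}$ almost surely has finite $r$-variation for every $r>1$.*

**Proof.** The function $Q$ is semialgebraic in $(x,\xi)$, and hence jointly measurable. For almost all $\xi$ the value $Q(\bar x,\xi)$ is finite. For such $\xi$, linear programming duality shows that $\Pi(q)=\{\pi:W'\pi\le q\}$ is nonempty and that

$$Q(x,\xi)=\sup\{\pi'(Tx-b):\pi\in\Pi(q)\}\quad\text{for all }x.$$

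Thus $Q(\cdot,\xi)$ is l.sc. and convex.

By Hoffman's error bound [25], there is a constant $H$, depending only on $W$, such that every nonempty $\Pi(q)$ contains a point of norm at most $H\|q\|$. Therefore

$$Q(x,\xi)\ge-H\|q\|\big(\|T\|\,\|x\|+\|b\|\big).$$

It follows that (3.3) holds with

$$k(\xi)=\|c\|(1+\|\bar x\|)+|Q(\bar x,\xi)|+H\|q\|\big(\|T\|+\|b\|\big),$$

which is integrable by assumption.

When $K_1\subset B_R$, the statements about $v_\nu$ follow from Lemma 3.3, with $\varphi=0$ and $A=3tR$, and from (2.2). □

## References

[1] A.J. King and R.J-B Wets, "Epi-consistency of convex stochastic programs", IIASA Working Paper WP-88-57, 1988.

[2] H. Attouch and R.J-B Wets, "Epigraphical processes: laws of large numbers for random lsc functions", *Séminaire d'Analyse Convexe* **20**(1990), exposé 13.

[3] Z. Artstein and R.J-B Wets, "Consistency of minimizers and the SLLN for stochastic programs", *J. Convex Analysis* **2**(1995), 1–17.

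[4] C. Hess, "Epi-convergence of sequences of normal integrands and strong consistency of the maximum likelihood estimator", *Annals of Statistics* **24**(1996), 1298–1315.

[5] C. Choirat, C. Hess and R. Seri, "A functional version of the Birkhoff ergodic theorem for a normal integrand: a variational approach", *Annals of Probability* **31**(2003), 63–92.

[6] P. Terán, "A multivalued strong law of large numbers", *J. Theoretical Probability* **29**(2016), 349–358.

[7] A. Shapiro, D. Dentcheva and A. Ruszczyński, *Lectures on Stochastic Programming*, 3rd ed., SIAM, 2021.

[8] S. Shalev-Shwartz, O. Shamir, N. Srebro and K. Sridharan, "Stochastic convex optimization", in *Proceedings of the Conference on Learning Theory*, 2009.

[9] D. Davis and D. Drusvyatskiy, "Graphical convergence of subgradients in nonconvex optimization and learning", *Mathematics of Operations Research* **47**(2022), 209–231.

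[10] L. Tian and J.O. Royset, "Lipschitzian SLLNs for random functions", arXiv:2607.20411, 2026.

[11] D. Lépingle, "La variation d'ordre $p$ des semi-martingales", *Z. Wahrscheinlichkeitstheorie verw. Gebiete* **36**(1976), 295–316.

[12] G. Pisier and Q. Xu, "The strong $p$-variation of martingales and orthogonal series", *Probability Theory and Related Fields* **77**(1988), 497–514.

[13] R.L. Jones, R. Kaufman, J.M. Rosenblatt and M. Wierdl, "Oscillation in ergodic theory", *Ergodic Theory and Dynamical Systems* **18**(1998), 889–935.

[14] J. Avigad and J. Rute, "Oscillation and the mean ergodic theorem for uniformly convex Banach spaces", *Ergodic Theory and Dynamical Systems* **35**(2015), 1009–1027.

[15] M. Hochman, "Upcrossing inequalities for stationary sequences and applications", *Annals of Probability* **37**(2009), 2135–2149.

[16] "Oscillations in the strong law of large numbers for dependent processes on Banach spaces", preprint, arXiv:2612.18519, 2026.

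[17] M.D. Perlman, "On the strong consistency of approximate maximum likelihood estimators", in *Proceedings of the Sixth Berkeley Symposium*, Vol. 1, 1972, pp. 263–281.

[18] W.-K. Mak, D.P. Morton and R.K. Wood, "Monte Carlo bounding techniques for determining solution quality in stochastic programs", *Operations Research Letters* **24**(1999), 47–56.

[19] C. Castaing and M. Valadier, *Convex Analysis and Measurable Multifunctions*, Lecture Notes in Mathematics 580, Springer, 1977.

[20] H. Attouch, *Variational Convergence for Functions and Operators*, Pitman, 1984.

[21] A. Wald, "Note on the consistency of the maximum likelihood estimate", *Annals of Mathematical Statistics* **20**(1949), 595–601.

[22] K. Ball, E.A. Carlen and E.H. Lieb, "Sharp uniform convexity and smoothness inequalities for trace norms", *Inventiones Mathematicae* **115**(1994), 463–482.

[23] G. Pisier, "Martingales with values in uniformly convex spaces", *Israel J. Mathematics* **20**(1975), 326–350.

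[24] H. Attouch and R.J-B Wets, "Isometries for the Legendre–Fenchel transform", *Transactions of the American Mathematical Society* **296**(1986), 33–60.

[25] A.J. Hoffman, "On approximate solutions of systems of linear inequalities", *J. Research of the National Bureau of Standards* **49**(1952), 263–265.
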